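# THE MULTIPLE-SPLITTING METHOD FOR SEMIDEFINITE PROGRAMMING CONVERGES ON BINARY QUADRATIC RELAXATIONS AND CAN FAIL ON STABLE SET RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the multiple-splitting method of Wen, Goldfarb and Yin, run with a fixed penalty parameter, converges on the two families of semidefinite programs with positivity constraints on which it was introduced. For relaxations of binary integer quadratic programs it does, from every starting point, for every penalty parameter and every step size in $(0,\frac{1+\sqrt5}{2})$. The same holds whenever a KKT point exists and the equality constraints are preserved by taking entrywise positive parts. For the stable set relaxation $\theta_+(G)$ it can fail. For every step size in $[1,2)$ and every sufficiently large penalty parameter, we give a perfect graph on which the method oscillates forever from its default starting point. Its dual objective value is infinitely often 3% too large and infinitely often 3% too small. The failure is caused by the redundant constraints $X_{ii}\ge0$: without them, the method converges on every graph for step sizes in $(0,\frac{1+\sqrt5}{2})$.

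**Key words.** semidefinite programming, alternating direction method, doubly nonnegative relaxation, stable set problem

**AMS subject classifications.** 90C06, 90C22, 90C35, 65K05

## 1. Introduction.

This paper concerns the alternating direction method that Wen, Goldfarb and Yin [10] proposed for semidefinite programming (SDP) problems with positivity constraints,

$$\min_{X\in S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0,\quad X\ge0. \tag{1.1}$$

Their multiple-splitting scheme makes one pass through three blocks of dual variables, one for each type of constraint, and then updates $X$. They prove convergence only for SDPs in standard form, which have two blocks. The multiple-splitting scheme is supported by experiments on frequency assignment, binary integer quadratic (BIQ) and maximum stable set problems. It has since been used as a solver and as a baseline for such problems [1, 9].

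Three-block methods are now known to be unreliable in general. In [2], a divergent example is built from a system of linear equations, and in [11] a periodic orbit is found for a problem whose third constraint block is the identity. Convergence can be recovered from strong convexity of a block [7], from an error bound and a small step size [5], or by adding a minimization to every iteration [9]. It also holds if two of the blocks are orthogonal [2]. This last condition covers the frequency assignment problems in [10].

These results leave the other two families undecided. Their objectives are linear, and no two of their blocks are orthogonal. On the other hand, their constraints cannot be chosen to produce instability, as they are in [2, 11]. In a BIQ problem only the cost matrix is free, and in a stable set problem only the graph is. To our knowledge, the question of whether the unmodified scheme converges on these two families has not been considered.

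We obtain opposite answers for them.

1. Suppose that (1.1) has a KKT point and that $\mathcal A(X)=b$ remains true when the negative entries of $X$ are replaced by zeros. Then the three-block scheme is a two-block method with summable errors. It converges from any starting point, for any fixed penalty parameter and any step size in $(0,\frac{1+\sqrt5}{2})$ (Theorem 2.4). All BIQ relaxations are of this kind.
2. There are explicit perfect graphs on which the scheme fails to compute Schrijver's bound $\theta_+(G)$ [8] from the default starting point (Theorem 3.5). The step size can be any number in $[1,2)$, including the values $1$ and $1.6$ used in [10]. The graphs are large, and the penalty parameter is fixed and of order $n^{3/2}$.

The reason for the failure is that the redundant constraints $X_{ii}\ge0$ limit the rate at which the diagonal of the dual slack matrix can grow. The resulting lag feeds an oscillation of the multiplier of the trace constraint. Oscillations caused by rate limits are familiar in flight control [6].

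Section 2 contains the convergence analysis and section 3 the counterexample. In section 4 we show how to avoid the failure and discuss the scaling of the data.

**1.1. Preliminaries.** We follow the notation of [10]. For $V\in S^n$, the matrices $V_\dagger$ and $V_\ddagger$ are the projections of $V$ and $-V$ onto the positive semidefinite cone, so that $V=V_\dagger-V_\ddagger$. The entrywise positive part of a matrix or a number is $(\cdot)_+$. The all-ones matrix is $J$, the norm $\|\cdot\|$ is the Frobenius norm, and $P_\Omega$ is the projection onto a closed convex set $\Omega$. The operator $\mathcal A$ is assumed to be surjective. When we consider a single iteration, we omit the index $k$ and write a prime for the index $k+1$.

## 2. Constraints on which the scheme converges.

**2.1. The scheme as an approximate projection method.** Fix a penalty parameter $\mu>0$ and a step size $\rho>0$. Starting from $X^0\succeq0$, $S^0\succeq0$ and $Z^0\ge0$, the scheme (2.23) of [10], with the step size of its subsection 3.3, computes

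$$
\begin{aligned}
y'&=-(\mathcal A\mathcal A^*)^{-1}\big(\mu(\mathcal A(X)-b)+\mathcal A(S+Z-C)\big),\\
Z'&=U_+,\qquad U:=C-\mathcal A^*(y')-S-\mu X,\\
S'&=V_\dagger,\qquad V:=C-\mathcal A^*(y')-Z'-\mu X,\\
X'&=(1-\rho)X+\tfrac{\rho}{\mu}V_\ddagger .
\end{aligned}\tag{2.1}
$$

A KKT point of (1.1) consists of a feasible $X$ and multipliers $y$, $S\succeq0$, $Z\ge0$ with $\mathcal A^*(y)+S+Z=C$ and $\langle X,S\rangle=\langle X,Z\rangle=0$.

Replacing $(X,b)$ by $(\mu X,\mu b)$ turns (2.1) into the same scheme with penalty parameter one. We use this normalization in all proofs. Let $L$ be the affine set defined by the equality constraints, and put

$$M:=X+S-C,\qquad \widehat X:=M+\mathcal A^*(y')+Z'.$$

The first line of (2.1) says that $M+Z+\mathcal A^*(y')=P_L(M+Z)$. Hence

$$Z'=\big(Z-P_L(M+Z)\big)_+,\qquad \widehat X=\big(P_L(M+Z)-Z\big)_+, \tag{2.2}$$

$$S'=(S-\widehat X)_\dagger,\qquad X'=(1-\rho)X+\rho\,(S-\widehat X)_\ddagger. \tag{2.3}$$

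If the minimization over $y$ and $Z$ were carried out jointly, $\widehat X$ would be the projection of $M$ onto $L\cap\{X\ge0\}$. We compare it with this projection under the following assumption.

**Assumption 2.1.** *Problem* (1.1) *has a KKT point, and $\mathcal A(X)=b$ implies $\mathcal A(X_+)=b$ for all $X\in S^n$.*

The second condition holds if every constraint either fixes an entry at a nonnegative value or makes one entry a positive multiple of another.

**2.2. Convergence analysis.** The first lemma combines the two-block analysis of [4] with the treatment of summable errors in [3]. We include the proof because we need both at once.

**Lemma 2.2.** *Let $\Omega\subseteq S^n$ be closed and convex and let $\rho\in(0,\frac{1+\sqrt5}{2})$. Suppose that the system*

$$X^*=P_\Omega(X^*+S^*-C),\qquad X^*\succeq0,\quad S^*\succeq0,\quad \langle X^*,S^*\rangle=0 \tag{2.4}$$

*has a solution. If $(X^k,S^k)$ is generated by* (2.3) *with $\widehat X=P_\Omega(M^k)+E^k$ and $\sum_k\|E^k\|<\infty$, then it converges to a solution of* (2.4).

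*Proof.* For $k\ge1$ let $Q^k:=(X^k-X^{k-1})/\rho$. By (2.3), the matrix $\bar X^k:=X^{k-1}+Q^k=X^k+(1-\rho)Q^k$ is positive semidefinite and orthogonal to $S^k$.

First consider a step without error, and write $\Delta:=S'-S$. Then $\widehat X=\bar X'-\Delta$ and $(\widehat X-M)-(C-S^*)=Q'-(S'-S^*)$. Monotonicity of normal cones gives

$$\langle Q'-(S'-S^*),\widehat X-X^*\rangle\le0,\qquad \langle S'-S^*,\bar X'-X^*\rangle\le0,\qquad \langle\Delta,\bar X'-\bar X\rangle\le0.$$

Adding the first two inequalities and then using the third, we obtain

$$\langle Q',X-X^*\rangle+\|Q'\|^2+\langle S'-S^*,\Delta\rangle\le\langle Q',\Delta\rangle\le(1-\rho)\langle Q,\Delta\rangle .$$

The bound on $\rho$ allows us to choose $c$ with $(1-\rho)^2<c<2-\rho$. For

$$\Psi:=\rho^{-1}\|X-X^*\|^2+\|S-S^*\|^2+c\|Q\|^2,$$

it follows that

$$\Psi'\le\Psi-(2-\rho-c)\|Q'\|^2-\big(1-(1-\rho)^2/c\big)\|\Delta\|^2. \tag{2.5}$$

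The error $E^k$ changes $(X',S',Q')$ by $O(\|E^k\|)$. Therefore $\sqrt{\Psi^{k+1}}\le\sqrt{\Psi^k}+O(\|E^k\|)$, so $\Psi^k$ converges and the iterates are bounded. By (2.5), $Q^k\to0$ and $S^{k+1}-S^k\to0$. Every limit point of $(X^k,S^k)$ is thus fixed by the exact step and solves (2.4). Taking such a limit point as $(X^*,S^*)$ gives $\Psi^k\to0$. □

The next lemma is an affine version of the standard description of the linear sublattices of a Euclidean space.

**Lemma 2.3.** *Under Assumption* 2.1, *$L=F+\operatorname{span}\{D^{(1)},\dots,D^{(q)}\}$, where the matrices $F,D^{(1)},\dots,D^{(q)}$ are nonnegative and have disjoint supports, and $\|D^{(l)}\|=1$.*

*Proof.* Regard the entries of $X$ as affine functions on $L$. The constant ones are nonnegative, and we collect them in $F$. We group the others according to their zero hyperplanes in $L$. Two entries in one group are proportional. Their ratio is positive, since a relation with a negative ratio is not preserved by $X\mapsto X_+$. Hence

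$$X=F+\sum_l\phi_l(X)D^{(l)}\qquad(X\in L),$$

with matrices as in the statement and nonconstant affine functions $\phi_l$ whose zero hyperplanes are distinct.

The assumption gives $\mathcal A(F)+\sum_l\phi_l(X)_+\,\mathcal A(D^{(l)})=b$ on $L$. The functions $(\phi_l)_+$ have their kinks on distinct hyperplanes, so $\mathcal A(D^{(l)})=0$ for all $l$, and $\mathcal A(F)=b$. □

**Theorem 2.4.** *Suppose that Assumption* 2.1 *holds, $\mu>0$ and $\rho\in(0,\frac{1+\sqrt5}{2})$. From any starting point, the sequence $(X^k,y^k,Z^k,S^k)$ generated by* (2.1) *converges to a KKT point of* (1.1). *If $Z^0=0$, then $(X^k,S^k)$ is the sequence of the two-block method that minimizes jointly over $y$ and $Z$.*

*Proof.* Let $\Omega:=L\cap\{X\ge0\}$. By Lemma 2.3,

$$P_\Omega(M)=F+\sum_l\langle D^{(l)},M\rangle_+D^{(l)}.$$

We show that the errors $E:=\widehat X-P_\Omega(M)$ are summable. At an entry $e$ that is constant on $L$, (2.2) gives $Z_e'=(Z_e-F_e)_+$ and $|E_e|=Z_e-Z_e'$. The sum of these errors is at most $Z^0_e$, and $Z_e^k$ converges.

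Now fix $D=D^{(l)}$. Put $\alpha:=\langle D,M\rangle$, and for $e$ in the support of $D$ put $\eta_e:=Z_e/D_e-\langle D,Z\rangle$. Then (2.2) becomes

$$\widehat X_e=D_e(\alpha-\eta_e)_+,\qquad Z'_e=D_e(\eta_e-\alpha)_+. \tag{2.6}$$

Since $\sum_eD_e^2\eta_e=0$, we have $\eta_{\min}\le0\le\eta_{\max}$. Let $\omega:=\eta_{\max}-\eta_{\min}$. The second equation of (2.6) gives

$$\omega-\omega'=(\alpha-\eta_{\min})_+-(\alpha-\eta_{\max})_+\ge0.$$

Both $\alpha_+$ and $(\alpha-\eta_e)_+$ lie between the two terms on the right. Hence $|E_e|\le D_e(\omega-\omega')$, and the sum of these errors is at most $D_e\,\omega^0$. In particular, all errors vanish if $Z^0=0$.

A KKT point of (1.1) solves (2.4), so $(X^k,S^k)$ converges by Lemma 2.2. Moreover,

$$\eta'_e-\eta_e=(\alpha-\eta_e)_+-\sum_fD_f^2(\alpha-\eta_f)_+$$

is at most $\omega-\omega'$ in absolute value. Thus $\eta^k$ converges, and so do $Z^k$ and $y^k$, by (2.6) and (2.1). In the limit, $X=\widehat X$. The definition of $\widehat X$ then gives $\mathcal A^*(y)+S+Z=C$, and (2.2) gives $\langle X,Z\rangle=0$. The other KKT conditions follow from (2.4). □

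**Corollary 2.5.** *The conclusions of Theorem* 2.4 *hold for every $C$, every $\mu>0$ and every $\rho\in(0,\frac{1+\sqrt5}{2})$ when the equality constraints are those of the BIQ relaxation* (4.4) *in* [10]*, namely $X_{nn}=1$ and $X_{ii}=X_{ni}$ for $i<n$.*

*Proof.* These constraints are preserved by $X\mapsto X_+$, and the feasible set is compact. It contains a positive definite matrix, namely the average of $\xi\xi^\top$ over all $\xi\in\{0,1\}^{n-1}\times\{1\}$. Hence a KKT point exists. □

## 3. Graphs on which the scheme fails.

For a graph $G$ with edge set $E$, let

$$\theta_+(G)=\max\{\langle J,X\rangle:\ \mathbf{Tr}(X)=1,\ X_{ij}=0\ ((i,j)\in E),\ X\succeq0,\ X\ge0\}. \tag{3.1}$$

This is (1.1) with $C=-J$. The matrix $\mathcal A^*(y^k)$ is the sum of $-\tau^kI$ and a matrix supported on the edges, and $\tau^k$ is the dual estimate of $\theta_+(G)$. By the *default starting point* we mean $X^0=I$ and $S^0=0$, as in [10], together with $Z^0=0$.

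Given an integer $j\ge2$, put

$$t:=j^2,\qquad m:=6j^2-8j,\qquad n:=30t+m.$$

Let $H$ consist of six disjoint copies of the complete multipartite graph $K_{t,t,t,t,t}$. We call its thirty parts *classes*. The graph $G_j$ is obtained by adding a stable set $T$ of $m$ vertices and joining each of them to every vertex of $H$. It is built by disjoint unions and joins, so it is perfect.

Throughout this section,

$$1\le\rho<2,\qquad 600j^3\le\mu\le1200j^3, \tag{3.2}$$

and $j$ is large. All $O(\cdot)$ and $o(\cdot)$ estimates are uniform in $k$, $\rho$ and $\mu$.

**3.1. Reduction to a scalar recursion.** Let $[d,e,f]$ denote the matrix indexed by the vertices of $H$ whose entries are $d/t$ within a class (including the diagonal), $e/t$ on the edges, and $f/t$ between different copies. These matrices have four common eigenspaces, with eigenvalues

$$0,\qquad d-e,\qquad d+4e-5f,\qquad d+4e+25f. \tag{3.3}$$

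The projection onto the first is $\Pi_H:=I-[1,0,0]$, and the projection onto the third is $[5,5,-1]/30$. On $T$ we put $\Pi_T:=I-J/m$.

The positive semidefinite matrix $6t\,\Pi_H+t[5,5,-1]$ agrees with $6tI-J$ off the edges of $H$. So every feasible $X$, with diagonal blocks $X_H$ and $X_T$, satisfies

$$\langle J,X\rangle\le6t\,\mathbf{Tr}(X_H)+m\,\mathbf{Tr}(X_T).$$

Since $H$ has a stable set of size $6t>m$, we have $\theta_+(G_j)=6t$, and every optimal solution has $X_T=0$.

We now return to the normalization of subsection 2.1, in which $\mathbf{Tr}(X)=\mu$. The iterates will have the form

$$
\begin{aligned}
X&=\chi I+\big([d,e,f]\oplus xJ/m\big),\qquad Z=0\oplus\zeta I,\\
S&=\big(\sigma\Pi_H+s[5,5,-1]\big)\oplus(\sigma-\zeta)\Pi_T,\qquad \sigma\ge\zeta\ge0.
\end{aligned}\tag{3.4}
$$

At the default starting point $\chi=\mu$ and the other scalars vanish. Consider the recursion

$$
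\begin{aligned}
n\nu'&=(n-31)\sigma+\zeta+30d+150s+x+n-\mu,\qquad \sigma'=(\nu')_+,\\
\zeta'&=\big(\nu'-\sigma+\zeta-(m+x-\sigma+\zeta)/m\big)_+,\\
30s'&=\nu'+4t+20s-d+5f,\\
d'&=d+\rho(t-\sigma'+5s'),\qquad f'=f+\rho(t-s'),\qquad x'=x+\rho(m-\sigma'+\zeta'),
\end{aligned}\tag{3.5}
$$

together with

$$\chi'=(1-\rho)\chi+\rho(\sigma'-\nu'),\qquad e'=(1-\rho)e+5\rho(s'-s). \tag{3.6}$$

The variables $\chi$ and $e$ do not enter (3.5).

**Lemma 3.1.** *Suppose that $(X,Z,S)$ has the form* (3.4) *and that*

$$t+d+5s-\sigma\ge t(\nu'-\sigma)_+,\qquad t+f-s\ge0,\qquad m+x-\sigma+\zeta\ge0, \tag{3.7a}$$

$$s'\ge0,\qquad \nu'\le\min\{t+d+5s,\ \ 26t+d+25f-20s,\ \ m+x\}. \tag{3.7b}$$

*Then the next iterate has the form* (3.4)*, its coefficients are given by* (3.5) *and* (3.6)*, and $\tau'=\nu'+\chi$.*

*Proof.* The trace constraint gives $n\tau'=\mathbf{Tr}(X+S+Z+J)-\mu$, that is, $\tau'=\nu'+\chi$. On the edges, (2.2) gives $Z'=0$ and $V=S$. Off the edges, $U=\tau'I-J-X-S$.

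The off-diagonal entries of $U$ within a class, between copies, and within $T$ are respectively

$$-\frac{t+d+5s-\sigma}{t},\qquad-\frac{t+f-s}{t},\qquad-\frac{m+x-\sigma+\zeta}{m}.$$

Its diagonal entries are the first of these numbers plus $\nu'-\sigma$ on $H$, and the third plus $\nu'-\sigma+\zeta$ on $T$. So (3.7a) gives $Z'=0\oplus\zeta'I$. It also shows that $\zeta'=0$ if $\nu'<0$, and that $\zeta'\le\nu'$ otherwise. Consequently

$$V=\big(\nu'I+[-t-d,\,5s,\,-t-f]\big)\oplus\big((\nu'-\zeta')I-(m+x)J/m\big).$$

By (3.3) and (3.7b), the first block has the eigenvalues $\nu'$ and $30s'\ge0$ on the first and third eigenspaces, and its other eigenvalues are nonpositive. The second block has the eigenvalue $\nu'-\zeta'$ on the range of $\Pi_T$, and its other eigenvalue is nonpositive. This gives $S'=V_\dagger$. The remaining formulas follow from $X'=(1-\rho)X+\rho(S'-V)$. □

We first study the solution of (3.5) with zero initial values, which is defined for all $k$. Conditions (3.7) will be checked along it afterwards.

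**3.2. Fast and slow variables.** Put $\bar\theta:=(90t+m)/16=6t-j/2$ and

$$\ell:=d+5f,\qquad u:=15\ell+x-\mu,\qquad g:=5f-d,\qquad h:=s-(\sigma+4t)/10.$$

Then (3.5) implies

$$n(\nu'-\sigma)=u-16(\sigma-\bar\theta)+\zeta+150h-15g,\qquad u'=u-16\rho(\sigma'-\bar\theta)+\rho\zeta', \tag{3.8}$$

$$30h'=20h+g+(\nu'+2\sigma-3\sigma'),\qquad g'=g-10\rho h'. \tag{3.9}$$

The next lemma shows that $g$ and $h$ quickly become negligible.

**Lemma 3.2.** *Suppose that $|u^i|\le\mu$ and $\sigma^i,\zeta^i\le3\bar\theta$ for all $i\le k$. Then $\nu^{i+1}-\sigma^i=O(j)$ for $i\le k$, and for $1\le i\le k+1$,*

$$|h^i|\le0.34\,t+O(j),\qquad |g^i|+|h^i|=O\big(j+j^2(2/3)^{i/2}\big).$$

*Proof.* Without the forcing term $\nu'+2\sigma-3\sigma'$, the system (3.9) gives

$$3h^{i+1}=(5-\rho)h^i-2h^{i-1},\qquad h^0=-0.4t,\quad h^1=\tfrac23h^0.$$

Its characteristic roots have modulus $\sqrt{2/3}$ and are distinct for all $\rho\in[1,2]$. The form $3(h^{i+1})^2-(5-\rho)h^ih^{i+1}+2(h^i)^2$ starts at $\frac23\rho(h^0)^2$ and is multiplied by $\frac23$ at each step. It is at least $(10\rho-1-\rho^2)(h^i)^2/12$. Hence the unforced solution satisfies

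$$(h^i)^2\le\tfrac{16}{15}\big(\tfrac23\big)^i(0.4t)^2\le(0.34t)^2\qquad(i\ge1).$$

Let $N:=\max_{i\le k}|\nu^{i+1}-\sigma^i|$. Since $\sigma'$ lies between $\nu'$ and $\sigma$, the forcing term is at most $2N$ in absolute value. It therefore changes $g^i$ and $h^i$ by $O(N)$ for $i\le k+1$. Now (3.8) gives $nN=O(j^3)+O(N)$, so $N=O(j)$. □

To describe the other variables, let

$$\varepsilon:=\sqrt{16\rho/n},\qquad R:=\varepsilon n\bar\theta,\qquad \kappa:=\frac{1+\rho}{2\rho},\qquad \lambda:=\frac{9j}{2\varepsilon\bar\theta}.$$

Thus $\varepsilon$ is of order $1/j$, $R=(144\sqrt\rho+o(1))j^3$, and $\rho\lambda=\frac98\sqrt\rho+o(1)\in[1.1,\,1.6]$. Define

$$v:=\frac\sigma{\bar\theta}-1,\qquad p:=\frac uR-(\kappa-1)\varepsilon v,\qquad w:=\frac{3(16x-u)}{5R},\qquad z:=\frac\zeta{\bar\theta},$$

and put $a:=p+\mathrm iv$ and $r:=|a|$. For bounded $v$,

$$x/R=(3p+5w)/48+O(\varepsilon). \tag{3.10}$$

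**Lemma 3.3.** *Suppose that the hypothesis of Lemma* 3.2 *holds, that $k\ge j$, and that $|w^k|\le6$. Then at step $k$,*

$$w'=w+\tfrac9{16}\varepsilon z'-\lambda\varepsilon^2, \tag{3.11a}$$

$$z'=\big(z+\tfrac58\varepsilon(p-w)+O(\varepsilon^2)\big)_+. \tag{3.11b}$$

*If $\nu'\ge0$, then*

$$a'=(1+\mathrm i\varepsilon-\kappa\varepsilon^2)a+\tfrac1{16}\varepsilon z'+O(\varepsilon^2z+\varepsilon^3). \tag{3.11c}$$

*If $\nu'<0$, then $1\le|a'|\le|\tilde a|$, where $\tilde a$ has the form of the right side of* (3.11c).

*Proof.* By (3.5) and (3.8), $16x-u$ changes by $15\rho(\zeta'-8j)$. Since $\rho/R=\varepsilon/(16\bar\theta)$, this is (3.11a).

Let $\tilde v:=\nu'/\bar\theta-1$. Lemma 3.2 gives $g,h=O(j)$, so (3.8) becomes

$$\tilde v=(1-\kappa\varepsilon^2)v+\varepsilon p+O(\varepsilon^2z+\varepsilon^3),\qquad p'=p-\varepsilon v-\kappa\varepsilon(v'-v)+\tfrac1{16}\varepsilon z',$$

where $v'=\max\{\tilde v,-1\}$. Next,

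$$z'=\big(z+\tilde v-v-x/(m\bar\theta)+O(\varepsilon^2)\big)_+.$$

As $n/m=6+O(\varepsilon)$, (3.10) gives $x/(m\bar\theta)=\varepsilon(3p+5w)/8+O(\varepsilon^2)$. This proves (3.11b).

Let $\tilde a$ be the value that $a'$ would have with $\tilde v$ in place of $v'$. By the formulas for $\tilde v$ and $p'$, it has the form (3.11c). If $\nu'\ge0$, then $a'=\tilde a$. Otherwise $v'=-1$, so $|a'|\ge1$, and $a'=\tilde a+\gamma(\mathrm i-\kappa\varepsilon)$ with $0<\gamma:=-1-\tilde v=O(\varepsilon)$. Hence $|a'|^2-|\tilde a|^2=\gamma(-2+O(\varepsilon))<0$. □

**3.3. Persistence of the oscillation.** The system (3.11) works like the escapement of a clock. The variable $a$ rotates and is slightly damped, while $w$ slowly falls. Once $w$ has fallen to the amplitude $r$, the multiplier $z$ becomes positive near each maximum of $p$. It then raises $w$ and pushes $a$ outward. The following lemma shows that this continues indefinitely.

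**Lemma 3.4.** *Suppose that* (3.11a)–(3.11c) *hold for $k_0\le k<K$, and that at the index $k_0$,*

$$z=0,\qquad 0.2\le r\le0.93,\qquad 1.4\le w\le1.5.$$

*If $\varepsilon$ is below a threshold independent of $k_0$ and $K$, then for $k_0\le k\le K$:*

(i) *either $z=0$ or $z\le\frac5{136}B$, where $B:=4p+v-3r$;*

(ii) *$w+z\le1.5$ and $8r-w\le6.1$, and hence $r\le0.95$;*

(iii) *$r-w\le10^{-4}$;*

(iv) *$r\ge0.04$.*

*Moreover, each step increases the argument of $a$ by an amount between $\varepsilon/2$ and $2\varepsilon$.*

*Proof.* Statements (i)–(iv) hold at $k_0$. We assume them up to $k$ and prove them at $k+1$. All variables are bounded and change by $O(\varepsilon)$ in one step. Since $B\le(\sqrt{17}-3)r$ and $B\le4p-2r$, statement (i) implies

$$z\le r/24,\qquad\text{and}\qquad p>r/2\ \text{ if }z>0. \tag{3.12}$$

The assertion about the argument follows from (3.11c), (3.12) and (iv). Also, $|1+\mathrm i\varepsilon-\kappa\varepsilon^2|=1-\varepsilon^2/(2\rho)+O(\varepsilon^4)$ and $z=z'+O(\varepsilon)$, so

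$$r'\le\Big(1-\frac{\varepsilon^2}{2\rho}\Big)r+\frac{\varepsilon z'}{16}+O(\varepsilon^2z'+\varepsilon^3). \tag{3.13}$$

(i) We may assume that $z'>0$. By (iii) and (iv), $w\ge0.997r$. If $z=0$, then (3.11b) gives $p\ge0.995r$. Hence $|v|\le0.1r$ and $B\ge0.88r$, whereas $z'=O(\varepsilon)$. So (i) holds at $k+1$.

If $z>0$, we use the inequality $B'-B\ge\varepsilon(p-4v)-O(\varepsilon^2)$, which follows from (3.11c) and (3.13). The change in $z-\frac5{136}B$ is then at most

$$\frac{5\varepsilon}8\Big(\frac{16p+4v}{17}-w\Big)+O(\varepsilon^2)\le\frac{5\varepsilon}8(0.971-0.997)r+O(\varepsilon^2)<0.$$

In particular, (3.12) also holds at $k+1$.

(ii) If $z'=0$, then $w+z$ decreases. Otherwise its change is at most

$$\varepsilon\big(\tfrac9{16}z'+\tfrac58(r-w)\big)+O(\varepsilon^2),$$

which is negative for $w\ge1.1$. For $w<1.1$ we have $w'+z'<1.5$ directly.

By (3.11a) and (3.13), the change in $8r-w$ is at most $\varepsilon^2(\rho\lambda-4r)/\rho+O(\varepsilon^3)$. This is negative for $r\ge\frac12$. For $r<\frac12$ we have $8r'-w'\le4+O(\varepsilon)$.

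(iii) By (3.11a) and (3.13),

$$(r'-w')-(r-w)\le-\tfrac12\varepsilon z'+O(\varepsilon^2). \tag{3.14}$$

Suppose that $r^{k+1}-w^{k+1}>10^{-4}$. Since $r-w\le-0.47$ at $k_0$, the number of steps so far is at least of order $\varepsilon^{-2}$. Consider the last $\lceil20/\varepsilon\rceil$ indices $i\le k$. Summing (3.14), and using (iii) just before this window, we find that

$$r^i-w^i\ge10^{-4}-O(\varepsilon)\ \text{ throughout the window},\qquad \sum_i\varepsilon z^i=O(\varepsilon).$$

The argument of $a$ increases by at least $9$ in the window. It therefore stays within $10^{-3}$ of a multiple of $2\pi$ for at least $10^{-3}/\varepsilon-1$ consecutive indices. At these indices $p-w\ge\frac12\cdot10^{-4}$, so (3.11b) makes $z$ grow by at least $\frac14\cdot10^{-4}\varepsilon$ per step. Thus $\sum_i\varepsilon z^i$ exceeds a positive absolute constant, which is a contradiction for small $\varepsilon$.

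(iv) If $z'>0$, then $p/r\ge\frac12-O(\varepsilon)$ by (3.12) at $k+1$. Taking the component of (3.11c) in the direction of its first term, we obtain in all cases

$$r'\ge\Big(1-\frac{\varepsilon^2}{2\rho}\Big)r+\frac{\varepsilon z'}{33}-O(\varepsilon^3).$$

Whenever $r\le0.1$, the change in $2\log r-w$ is therefore at least

$$\Big(\frac{20}{33}-\frac9{16}-O(\varepsilon)\Big)\varepsilon z'+\frac{\rho\lambda-1}{\rho}\,\varepsilon^2-O(\varepsilon^3)>0.$$

If $r^{k+1}\le0.1$, let $l\le k$ be the last index with $r^l>0.1$. Then $2\log r-w$ does not decrease from $l+1$ to $k+1$. Since $0\le w\le1.5$ at these indices,

$$r^{k+1}\ge(0.1-O(\varepsilon))\exp(-3/4)>0.04.\qquad\square$$

**3.4. The trajectory from the default starting point.** We can now state the counterexample, in the original scaling of (2.1).

**Theorem 3.5.** *There is an integer $j_0$ with the following property. Let $j\ge j_0$, $1\le\rho<2$ and $600j^3\le\mu\le1200j^3$, and apply* (2.1) *to* (3.1) *for the graph $G_j$ from the default starting point. Then the iterates are bounded, no limit point of $\{X^k\}$ is an optimal solution, and*

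$$\liminf_{k\to\infty}\tau^k<0.97\,\theta_+(G_j),\qquad \limsup_{k\to\infty}\tau^k>1.03\,\theta_+(G_j).$$

*In particular, for every sufficiently large $\mu$ there is a perfect graph on which the scheme fails for all $\rho\in[1,2)$.*

*Proof.* We follow the recursion (3.5) through three stages. In each stage the bounds obtained up to an index imply the hypotheses of the lemmas used for the next step. This includes $|u|\le\mu$, because $R\le204j^3$.

1) Let $k_1$ be the first index with $u^k\ge-j^{5/2}$. For $k<k_1$, Lemma 3.2 and (3.8) give $n\nu^{k+1}=u^k+O(j^2)<0$. By induction,

$$\sigma^k=\zeta^k=0,\qquad x^k=\rho mk,\qquad u^k=-\mu+16\rho\bar\theta k\qquad(k\le k_1).$$

Hence $j\le k_1=O(j)$, and at $k_1$ we have $v=-1$ and $p=o(1)$. Moreover $w^{k_1}=w^0-\lambda\varepsilon^2k_1=w^0-o(1)$, where

$$w^0=\frac{3\mu}{5R}\in\Big[\frac{2.5}{\sqrt\rho}-o(1),\ \frac5{\sqrt\rho}+o(1)\Big].$$

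2) Let $k_2$ be the first index with $w^k\le1.5$. Between $k_1$ and $k_2$, Lemma 3.3 shows by induction that $r\le1+o(1)$, $z=0$ and $w'=w-\lambda\varepsilon^2$, and that

$$\min\Big\{1,\Big(1-\frac{\varepsilon^2}{2\rho}\Big)r-O(\varepsilon^3)\Big\}\le r'\le\Big(1-\frac{\varepsilon^2}{2\rho}\Big)r+O(\varepsilon^3).$$

This stage lasts $(w^0-1.5+o(1))/(\lambda\varepsilon^2)$ steps. Therefore

$$r^{k_2}=\exp\Big(-\frac{w^0-1.5}{2\rho\lambda}\Big)+o(1).$$

The quotient in the exponent lies between $0.08$ and $1.56$. So $r^{k_2}\le0.93$, and $r\ge0.2$ throughout this stage.

3) From $k_2$ on, we apply Lemmas 3.3 and 3.4 by induction on $K$, with $k_0=k_2$. The bound $r\le0.95$ gives $\sigma\ge0.05\,\bar\theta$, so $\nu'=\sigma+O(j)>0$ and (3.11c) applies at the next step. Hence the conclusions of Lemma 3.4 hold for all $k\ge k_2$.

4) We verify (3.7). We have $s^0=0$, and Lemma 3.2 gives $0.05t\le s^k\le0.75t$ for $1\le k\le k_1$. By (3.5), $d$, $f$ and $x$ are nonnegative in the first stage. Since $\nu'<0$ there, (3.7) holds for $k<k_1$.

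Let $k\ge k_1$. Then $g,h=O(j)$, and $\sigma,\zeta,s,\nu'$ are $O(j^2)$. Also $s'=(\sigma'+4t)/10+O(j)>0$. The bounds $w\ge r-10^{-4}$ and $r\ge0.04$, together with (3.10), give

$$x\ge10^{-3}R. \tag{3.15}$$

Next, $w\le w^0$ means that $16x-u\le\mu$. Since $|u|\le205j^3$,

$$\ell=\frac{\mu+u-x}{15}\ge\frac{\mu+u}{16}\ge24j^3.$$

Thus $d=(\ell-g)/2\ge11j^3$ and $f=(\ell+g)/10\ge2j^3$. On the other hand, (3.8) gives $t(\nu'-\sigma)\le6j^3$. All the inequalities in (3.7) follow. By Lemma 3.1, the recursion describes the iterates of (2.1) for every $k$.

5) The variables in (3.5) are bounded. So are $\chi$ and $e$, by (3.6) and $|1-\rho|<1$. Hence the iterates are bounded. By (3.15), the off-diagonal entries of $X^k_T$ stay away from zero, so no limit point of $\{X^k\}$ is optimal.

In the third stage $\sigma'=\nu'$. Hence $\chi^k\to0$ and $\tau^k-\bar\theta(1+v^k)\to0$. By Lemma 3.4, $a^k$ turns around the origin infinitely often, in angular steps of at most $2\varepsilon$, with $|a^k|\ge0.04$. Therefore each of $v^k\ge0.039$ and $v^k\le-0.039$ holds infinitely often. Since $\bar\theta=(1-o(1))\,\theta_+(G_j)$, the bounds on $\tau^k$ follow.

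Finally, the intervals $[600j^3,1200j^3]$ with $j\ge j_0$ cover all sufficiently large numbers. □

## 4. Practical Issues.

**4.1. Removing the redundant constraints.** The constraints $X_{ii}\ge0$ follow from $X\succeq0$. Omitting them amounts to keeping the diagonal of $Z$ equal to zero, which adds no work.

**Corollary 4.1.** *Let $\mu>0$ and $\rho\in(0,\frac{1+\sqrt5}{2})$.*

1. *If the diagonal of $Z$ is kept equal to zero, the scheme converges to a KKT point of* (3.1) *for every graph and from any starting point.*
2. *If $G$ is vertex-transitive, the unmodified scheme converges to a KKT point from the default starting point.*

*Proof.* 1) In the modified scheme, $\widehat X$ vanishes on the edges and equals $M_+$ at the other off-diagonal entries. Its diagonal is the projection of the diagonal of $M$ onto the trace constraint. Thus $\widehat X=P_\Omega(M)$ for

$$\Omega=\{X\in L: X_{ij}\ge0\text{ for }i\ne j\}.$$

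The system (2.4) has a solution, because the feasible set is compact and contains a positive multiple of $I$. So $(X^k,S^k)$ converges by Lemma 2.2. The matrix $Z$ is constant on the edges, and $Z'=(-M)_+$ at the other off-diagonal entries. Hence $Z^k$ and $y^k$ converge, and the limit is a KKT point as in Theorem 2.4.

2) The iterates are invariant under the automorphisms of $G$, so every diagonal entry of $P_L(M+Z)$ equals $\mu/n>0$. By (2.2), the diagonal of $Z$ remains zero, and statement 1 applies. □

**4.2. Scaling and the penalty parameter.** Rescaling the equality constraints, as is done in [10], does not change $X^k$, $Z^k$ or $S^k$. Dividing $C$ by $n$ has the same effect on $X^k$ as multiplying $\mu$ by $n$. With this scaling of $C$, the penalty parameters in Theorem 3.5 are of order $\sqrt n$, and they again cover all sufficiently large values.

Theorem 3.5 concerns exact arithmetic and a fixed $\mu$. It makes no claim about small penalty parameters or about the adaptive rule in subsection 3.2 of [10]. We have not estimated $j_0$.

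## 5. Conclusion.

With a fixed penalty parameter, the multiple-splitting scheme behaves differently on its two original test families with positivity constraints. On BIQ relaxations it is a two-block method up to summable errors, and it converges for the usual range of step sizes. On stable set relaxations the trace constraint interacts with the constraints $X_{ii}\ge0$, and for large penalty parameters this can sustain an oscillation even on a perfect graph. Dropping these redundant constraints restores convergence. It remains open whether the unmodified scheme converges on each given graph once $\mu$ is small enough.
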